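\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{The Cost of Growing Deep Neural Networks with\\ Quasi-optimal Polynomial Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the quasi-optimal ReLU networks of Daws and Webster can be improved within their architecture: a linear combination of $M$ disjoint blocks in which only the output weights depend on the target. The targets are analytic functions of a fixed number $d$ of variables whose orthogonal polynomial coefficients obey a regular exponential bound. The goal is to match, up to a constant factor, the worst-case $L^2$ error of the quasi-optimal $M$-term polynomial. For a single $M$, the optimal complexity has order $M^{1+1/d}$. If the network grows by appending blocks and must match the polynomial for every large $M$, the optimal order is $M^{1+1/(d-1)}$ for $d\ge2$, and for $d=1$ no such network exists. Even when blocks may share neurons, growth raises the optimal depth at polynomial complexity from $M^{1/d}/\log M$ to $M^{1/(d-1)}/\log M$. We also determine how these costs fall when spare blocks are allowed.
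\end{abstract}

\noindent\textbf{Keywords:} Deep Neural Networks, Quasi-optimal Approximation, Lower Bounds

\section{Introduction}

We prove matching upper and lower bounds for networks that imitate a quasi-optimal polynomial expansion with one block per term. Daws and Webster \cite{DW} built such a network with $M$ blocks, complexity $O(M^{1+2/d})$ and depth $O(M^{1/d}\log M)$. They also proposed an advantage of the design: its accuracy can be raised by appending blocks, with the trained part left alone \cite[Section~1.1]{DW}. However, the tolerance of each of their blocks depends on $M$, so their networks for different $M$ are not nested. Our main result gives the price of making them nested. The dimension $d$ in the optimal exponents is replaced by $d-1$.

We work on $\Omega=[-1,1]^d$, with $d$ fixed, under the following standing assumption.

\begin{assumption}\label{as}
The measure $\mu$ and the function $b:\mathbb N_0^d\to[0,\infty)$ satisfy the following.
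\begin{enumerate}
\item $\mu=\mu_1\otimes\dots\otimes\mu_d$, where each $\mu_i$ is a probability measure on $[-1,1]$ with a density bounded below by a positive constant.
\item $b(0)=0$, and there are $0<\lambda_0\le\lambda_1$ such that $\lambda_0\le b(\nu+\mathbf e_i)-b(\nu)\le\lambda_1$ for all $\nu$ and all coordinate vectors $\mathbf e_i$.
\item The counting function $N(t)=\#\{\nu:b(\nu)\le t\}$ satisfies $N(t)/t^d\to|\mathcal P|\in(0,\infty)$.
\end{enumerate}
\end{assumption}

Let $\Psi_\nu$ be the tensor product orthonormal polynomials of $\mu$. Norms and distances are those of $L^2(\mu)$ unless marked otherwise. The targets form the class
\[
\mathcal K=\Big\{u=\sum_\nu c_\nu\Psi_\nu:\ |c_\nu|\le e^{-b(\nu)}\Big\}.
\]
List the indices as $\nu^{(1)},\nu^{(2)},\dots$ so that $b_k=b(\nu^{(k)})$ is nondecreasing. The quasi-optimal index set is $\Lambda_M=\{\nu^{(1)},\dots,\nu^{(M)}\}$. The worst-case error of the truncation $u_{\Lambda_M}=\sum_{\nu\in\Lambda_M}c_\nu\Psi_\nu$ is
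\[
E_M=\Big(\sum_{k>M}e^{-2b_k}\Big)^{1/2}.
\]
We compare it with the error of networks
\begin{equation}\label{eq:net}
u_{NN}=\sum_{k=1}^M a_k\phi_k .
\end{equation}
The \emph{blocks} $\phi_k$ are arbitrary ReLU networks that do not depend on $u$. The output weights $a_k$ may depend on $u$ and $M$ in any way. A \emph{growing network} is an infinite sequence of blocks $\phi_1,\phi_2,\dots$, whose initial segments are used in \eqref{eq:net}. We say that it uses $r(M)$ \emph{spare blocks} if its first $M+r(M)$ blocks achieve error $O(E_M)$. The optimal orders are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
Error $O(E_M)$ is required for & Complexity & Depth\\
\hline
one value of $M$ & $M^{1+1/d}$ & $M^{1/d}/\log M$\\
all $M$, with $\lfloor M^\beta\rfloor$ spare blocks, $1-\frac1d<\beta\le1$ & $M^{1+1/(d\beta)}$ & $M^{1/(d\beta)}/\log M$\\
all $M$, no spare blocks, $d\ge2$ & $M^{1+1/(d-1)}$ & $M^{1/(d-1)}/\log M$\\
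all $M$, no spare blocks, $d=1$ & impossible & impossible\\
\hline
\end{tabular}
\end{center}

The complexity column refers to disjoint blocks, as in \cite{DW}. The depth column refers to networks of complexity polynomial in $M$, whose blocks may share neurons. The two optima are attained by different constructions. All the lower bounds also hold for one explicit Hilbert-valued target, and for that target every weight of the network may depend on it.

For a growing network without spare blocks, the complexity $M^{1+2/d}$ of \cite{DW} is therefore too small when $d=1$, optimal when $d=2$, and larger than necessary when $d\ge3$. At polynomial complexity, the depth $M^{1/d}\log M$ is too small in every dimension, even if the error may exceed $E_M$ by a fixed power of $M$.

The exponent has a simple explanation. A block is piecewise linear, so it can stand in for a polynomial only down to some accuracy. A constant factor in the error pays for about $M^{1-1/d}$ useless blocks among the first $M$. Block $k$ should thus remain useful until $M\approx k^{d/(d-1)}$, when the error is $\exp(-ck^{1/(d-1)})$. This reasoning gives the construction. It does not give a lower bound, because a block need not resemble any $\Psi_\nu$, and after the output weights are refitted its residual may help to approximate polynomials of higher degree. We control all such reuse with a Gram determinant (Proposition~\ref{prop:main}).

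\subsection{Context and Related Works}

Emulation of polynomials by ReLU networks goes back to Yarotsky \cite{Yar} and was applied to polynomial expansions by Schwab and Zech \cite{SZ}. For holomorphic functions, Opschoor, Schwab and Zech \cite{OSZ} obtain error $\exp(-cM^{1/d})$ with complexity $O(M^{1+1/d})$, using subnetworks shared between terms. Lai, Sun and Wang \cite{LSW} give rates in terms of width and depth. Fixed hidden layers with a trained, Hilbert-valued output layer are used in \cite{ABDM}. Each of these works builds a separate network for each accuracy. Our upper bound for a single $M$ has the order found in \cite{OSZ} and shows that sharing is not needed to reach it.

The closest lower bounds count the linear pieces needed to approximate one curved function \cite{Tel,Yar,SS,LSW}. At accuracy $E_M$ they give $\Omega(M^{1/d})$ neurons, and depth $\Omega(M^{1/d}/\log M)$ at polynomial complexity. The depth bound in the first row of the table is thus known, and our Lemma~\ref{lem:pieces} is a version of the same argument. To our knowledge, the other lower bounds in the table and the matching growing networks are new. Growth with frozen features is the principle of cascade-correlation \cite{FL} and of Galerkin neural networks \cite{AD}. Our lower bounds do not depend on the rule by which ReLU features are selected.

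Several tools are borrowed. Determinants are used in \cite{DPW} to bound the error of nested greedy spaces from above. The trace in Proposition~\ref{prop:main} is a variant of the effective dimension of ridge regression \cite{CD}, and its relation to a log-determinant is familiar from Gaussian channels \cite{GSV}. Our blocks combine the circular and hyperbolic rotations of the CORDIC algorithm \cite{Wal} with the folding construction of Ben-Tal and Nemirovski \cite{BN}.

\subsection{Outline of Paper}

Section~\ref{sec:poly} collects estimates on polynomial approximation. Section~\ref{sec:one} treats a single $M$, and Section~\ref{sec:grow} proves the main result, Theorem~\ref{thm:main}, and its extension to spare blocks. The appendices contain the counting estimates and the construction of an individual block.

\section{Quasi-optimal polynomial approximations}\label{sec:poly}

Below, $|\nu|=\sum_i\nu_i$ and $x_+=\max(x,0)$. Positive constants $c,C$ may depend on $d$, $\mu$, $b$ and the fixed parameters of the statement being proved.

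\subsection{Coefficient bounds}

Assumption~\ref{as} asks for more regularity of $b$ than \cite{TWZ,DW} do, but it covers the usual bounds for functions analytic in a polyellipse. The uniform and Chebyshev measures are admissible. So is $e^{-b(\nu)}=\prod_i\rho_i^{-\nu_i}$ with all $\rho_i>1$, for which $|\mathcal P|=(d!\prod_i\log\rho_i)^{-1}$. The Legendre bound $\prod_i\rho_i^{-\nu_i}\sqrt{2\nu_i+1}$ of \cite[Proposition~2]{TWZ} is admissible up to constant factors. Indeed, raising the finitely many increments in coordinate $i$ that lie below $\frac12\log\rho_i$ to that value changes $b$ by a bounded function.

For a finite-dimensional space $V\subset L^2(\mu)$, put
\[
E(V)=\sup_{u\in\mathcal K}\dist(u,V),\qquad
\Delta(V)=\Big(\sum_\nu e^{-2b(\nu)}\dist(\Psi_\nu,V)^2\Big)^{1/2}.
\]
The following standard fact shows that $E_M$ is the right benchmark.

\begin{lemma}\label{lem:width}
If $\dim V\le M$, then $E_M\le\Delta(V)\le E(V)$.
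\end{lemma}

\begin{proof}
Let $\Pi_V$ be the orthogonal projection onto $V$. The numbers $\|\Pi_V\Psi_\nu\|^2=1-\dist(\Psi_\nu,V)^2$ lie in $[0,1]$ and sum to at most $M$. This gives the first inequality. For the second, $\Delta(V)^2$ is the mean of $\dist(u,V)^2$ when $c_\nu=\pm e^{-b(\nu)}$ with independent uniform signs.
\end{proof}

We state lower bounds for $\Delta$ and upper bounds for $E$, so each holds for both. If $V$ is spanned by the blocks $\phi_k$, then $\Delta(V)$ is also the least $L^2(\mu;\ell^2)$ error with which \eqref{eq:net}, with $a_k\in\ell^2$, approximates the single function
\[
u_\star(y)=\big(e^{-b(\nu)}\Psi_\nu(y)\big)_\nu .
\]
This is the Hilbert-valued target mentioned in the introduction.

\subsection{Useful Estimates}

\begin{proposition}\label{prop:count}
For $t\ge0$ and $m\ge M\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $N(t+1)-N(t)\le C(1+t)^{d-1}$, and $b_M\sim(M/|\mathcal P|)^{1/d}$ as $M\to\infty$.
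\item[(b)] $\sum_\nu e^{-2|t-b(\nu)|}\le C(1+t)^{d-1}$. In particular, $e^{2t}E_{N(t)}^2\le C(1+t)^{d-1}$.
\item[(c)] $cM^{1-1/d}e^{-2b_M}\le E_M^2\le CM^{1-1/d}e^{-2b_M}$.
\item[(d)] $E_M\le\exp\big(C(m-M)M^{1/d-1}\big)E_m$.
\item[(e)] $\|\Psi_\nu\|_\infty\le C(1+|\nu|)^d$, and $\|u-u_{\Lambda_M}\|_\infty\le CM^2E_M$ for $u\in\mathcal K$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:count}. By (a) and (c), $\log(1/E_M)\sim(M/|\mathcal P|)^{1/d}$, which is the rate of \cite{TWZ}. (The main theorem of \cite{DW} has $2M$ in place of $M$ in this exponent. In the orthonormal setting, Lemma~\ref{lem:width} excludes that constant for $M$ blocks.)

For a continuous piecewise affine function $v$ on $\Omega$, let $R(v)$ be the largest number of affine pieces of $v$ on a line parallel to a coordinate axis. Counting breakpoints gives
\begin{equation}\label{eq:sum}
R\Big(\sum_k a_k\phi_k\Big)\le1+\sum_k\big(R(\phi_k)-1\big).
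\end{equation}
Let $Z=\spn\{\Psi_\nu:\nu\in\{0,1\}^d\}$. The next lemma separates polynomials orthogonal to $Z$ from functions with few pieces.

\begin{lemma}\label{lem:pieces}
Let $q\perp Z$ be a polynomial of degree at most $n$ in each variable, where $n\ge1$. For every continuous piecewise affine $v$,
\[
\|q\|\le Cn^5R(v)^2\|q-v\|.
\]
\end{lemma}

\begin{proof}
First let $q$ be any univariate polynomial of degree at most $n$, let $v$ have at most $R$ pieces, and put $K=\|q''\|_\infty$. Markov's inequality gives $\|q'''\|_\infty\le n^2K$. Hence $|q''|\ge K/2$ on an interval $I\subset[-1,1]$ of length $1/(2n^2)$.

Suppose that $v$ is affine on $I'=[\alpha,\alpha+h]\subset I$, and let $\omega(y)=(y-\alpha)^2(\alpha+h-y)^2$. Integrating by parts twice,
\[
\Big|\int_{I'}(q-v)\omega''\Big|=\Big|\int_{I'}q''\omega\Big|\ge\frac{Kh^5}{60},
\qquad\text{while}\qquad\int_{I'}(\omega'')^2=\frac{4h^5}{5}.
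\]
Thus $\int_{I'}(q-v)^2\ge K^2h^5/2880$. At most $R$ such intervals partition $I$, so $\sum h^5\ge|I|^5/R^4$ by convexity. It follows that $K\le Cn^5R^2\|q-v\|_{L^2(\mu_i)}$. By Taylor's formula, $q$ is uniformly within $K/2$ of an affine function.

Now apply this on every line in direction $i$, square, and integrate in the other variables. We obtain
\[
\sum_{\nu:\,\nu_i\ge2}\langle q,\Psi_\nu\rangle^2\le Cn^{10}R(v)^4\|q-v\|^2 .
\]
Since $q\perp Z$, summing over $i$ completes the proof.
\end{proof}

\section{Construction and Analysis of the optimal Networks}

A network is an acyclic graph of ReLU and affine units with arbitrary real weights. Its \emph{complexity} is the number of nodes and edges, and its \emph{depth} is the length of its longest path. Along a line, a layer of $n_l$ ReLU units cuts each interval on which all earlier units are affine into at most $1+n_l$ intervals. A function $\phi$ computed with $n$ ReLU units and depth $L$ therefore satisfies
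\begin{equation}\label{eq:R}
\log R(\phi)\le\sum_l\log(1+n_l)\le\min\{n,\ L\log(1+n)\}.
\end{equation}
Given blocks $\phi_1,\phi_2,\dots$, write
\[
V_M=\spn\{\phi_1,\dots,\phi_M\},\qquad S_M=\sum_{k=1}^M\log R(\phi_k).
\]
By \eqref{eq:R}, \emph{the first $M$ blocks, if disjoint, have total complexity at least $S_M$}. All our lower bounds will be bounds on $S_M$.

The upper bounds use the following blocks, constructed in Appendix~\ref{app:block}. Here $T_\nu(y)=\prod_i\cos(\nu_i\arccos y_i)$ is the tensor product Chebyshev polynomial.

\begin{lemma}\label{lem:block}
Let $\nu\in\mathbb N_0^d$ and $p\ge1+\log(1+|\nu|)$.
\begin{enumerate}
\item[(a)] For every integer $1\le\ell\le p$, there is a network $\phi$ of complexity at most $C^\ell p$ and depth at most $Cp/\ell$ with $\|T_\nu-\phi\|_\infty\le e^{-p}$.
\item[(b)] There is a network $\phi$ with $\|\Psi_\nu-\phi\|_\infty\le e^{-p}$ and $\log R(\phi)\le p/2+C\log(2+|\nu|)$.
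\end{enumerate}
\end{lemma}

Either kind of block can be used for any admissible $\mu$. Indeed, $\Lambda_M$ is downward closed by Assumption~\ref{as}. Hence $|\nu|\le M-1$ on $\Lambda_M$, and the $T_\nu$ and the $\Psi_\nu$ with $\nu\in\Lambda_M$ span the same space. For $u\in\mathcal K$, the Chebyshev coefficients of $u_{\Lambda_M}$ are bounded by $2^d\|u_{\Lambda_M}\|_\infty\le C$, by Proposition~\ref{prop:count}(e).

Suppose now that $V$ contains, for each $\nu\in\Lambda_M$, a function uniformly within $M^{-3}e^{-b_M}$ of $T_\nu$, or that the same holds for the $\Psi_\nu$. Then the triangle inequality and Proposition~\ref{prop:count}(c) give
\begin{equation}\label{eq:upper}
E(V)\le E_M+CM^{-2}e^{-b_M}\le(1+C/M)E_M .
\end{equation}

\subsection{The network for a single accuracy}\label{sec:one}

\begin{theorem}\label{thm:one}
Let Assumption~\ref{as} hold, and let $M\to\infty$.
\begin{enumerate}
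\item[(i)] If any number $m=m(M)$ of blocks satisfy $\Delta(V_m)\le e^{o(M^{1/d})}E_M$, then
\begin{equation}\label{eq:one}
S_m\ge\Big(\frac{1}{2(d+1)}-o(1)\Big)M\Big(\frac{M}{|\mathcal P|}\Big)^{1/d}.
\end{equation}
\item[(ii)] There are $M$ blocks with $E(V_M)\le(1+C/M)E_M$. They can be chosen to have any one of these properties: total complexity $O(M^{1+1/d})$; polynomial complexity and depth $O(M^{1/d}/\log M)$; or $S_M$ asymptotic to the right side of \eqref{eq:one}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:count}(a),
\begin{equation}\label{eq:entropy}
\sum_{k\le M}(b_M-b_k)\sim\frac{M}{d+1}\Big(\frac M{|\mathcal P|}\Big)^{1/d}.
\end{equation}

(i) Put $V=V_m$. Order the blocks so that $R_j=R(\phi_j)$ is nonincreasing, and append zero blocks if needed. If more than $M^3$ blocks have $R_j\ge2$, then \eqref{eq:one} is immediate, so assume otherwise.

Fix $1\le j\le M-2^d$. The polynomials $\Psi_\nu$ with $\nu\in\Lambda_{j+2^d}\setminus\{0,1\}^d$ span a space of dimension at least $j$, while $\spn\{\phi_k:k\ge j\}$ has codimension at most $j-1$ in $V$. Hence the first space contains a unit vector $q$ such that $\Pi_Vq$ lies in the second. By \eqref{eq:sum}, $R(\Pi_Vq)\le M^3R_j$. By the Cauchy--Schwarz inequality,
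\[
\|q-\Pi_Vq\|\le\sum_\nu|\langle q,\Psi_\nu\rangle|\dist(\Psi_\nu,V)\le\exp(b_{j+2^d})\,\Delta(V).
\]
Lemma~\ref{lem:pieces}, with $n=M$, now gives $1\le CM^{11}R_j^2\exp(b_{j+2^d})\Delta(V)$. By the hypothesis and Proposition~\ref{prop:count}(c),
\[
2\log R_j\ge b_M-b_{j+2^d}-o(M^{1/d}),
\]
uniformly in $j$. Sum over $j$ and use \eqref{eq:entropy}.

(ii) For the first two properties, apply Lemma~\ref{lem:block}(a) to each $\nu\in\Lambda_M$ with $p=b_M+3\log(M+1)$, taking $\ell=1$ or $\ell=\lceil\log M\rceil$. Then \eqref{eq:upper} applies. For the third, apply Lemma~\ref{lem:block}(b) to $\nu^{(k)}$ with $p=b_M-b_k+3\log(M+1)$. Since $|c_{\nu^{(k)}}|\le e^{-b_k}$, the bound \eqref{eq:upper} holds again. Moreover $S_M\le\frac12\sum_{k\le M}(b_M-b_k)+CM\log M$.
\end{proof}

The last construction gives block $\nu$ a tolerance proportional to $e^{b(\nu)}$, as in \cite{DW}. That allocation of accuracy is thus optimal for $S_M$, including the leading constant.

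\subsection{The growing network}\label{sec:grow}

We begin with the inequality behind the remaining lower bounds. In it, $t$ labels the accuracy $e^{-t}$. The integrand bounds from below how many of the first $M$ blocks must still be useful at that accuracy, and the left side bounds their total useful life.

\begin{proposition}\label{prop:main}
For every sequence of blocks, every $M\ge1$ and every $\tau\ge1$,
\begin{multline}\label{eq:main}
2S_M+CM\log(2M\tau)\\
\ge\int_0^\tau\sup_{m\ge1}\Big[N(t)-(m-M)_+-e^{2t}\Delta(V_m)^2-C(1+t)^{d-1}\Big]_+dt .
\end{multline}
The constant $C$ does not depend on the blocks.
\end{proposition}

\begin{proof}
Define a positive invertible contraction $G_t$ on $L^2(\mu)$ by
\[
G_t\Psi_\nu=g_\nu(t)\Psi_\nu,\qquad g_\nu(t)=\frac1{1+e^{2(t-b(\nu))}} .
\]
For a finite-dimensional space $V$, let $Q_{V,t}$ be the orthogonal projection onto $G_t^{1/2}V$, and put
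\[
D_t(V)=\tr\big(Q_{V,t}(I-G_t)\big)\ge0 .
\]
We will estimate $\int_0^\tau D_t(U)\,dt$ from both sides, where $U=V_M\cap Z^\perp$.

\emph{Step 1: accuracy forces $D_t(U)$ to be large.} If $V'\subset V$, then $Q_{V,t}-Q_{V',t}$ is an orthogonal projection of rank $\dim V-\dim V'$. Since $0\le I-G_t\le I$,
\begin{equation}\label{eq:mono}
0\le D_t(V)-D_t(V')\le\dim V-\dim V'.
\end{equation}
Next, because $G_t^{1/2}$ is a contraction,
\[
1-\|Q_{V,t}\Psi_\nu\|^2=g_\nu^{-1}\dist\big(G_t^{1/2}\Psi_\nu,G_t^{1/2}V\big)^2\le g_\nu^{-1}\dist(\Psi_\nu,V)^2 .
\]
Multiply by $1-g_\nu$, use $(1-g_\nu)/g_\nu=e^{2(t-b(\nu))}$, and sum over $\nu$. This gives
\begin{equation}\label{eq:demand}
D_t(V)\ge\sum_\nu(1-g_\nu)-e^{2t}\Delta(V)^2\ge N(t)-C(1+t)^{d-1}-e^{2t}\Delta(V)^2 .
\end{equation}
The last step uses $g_\nu\le e^{-2(t-b(\nu))}$ for $b(\nu)\le t$, and Proposition~\ref{prop:count}(b).

The space $U$ has codimension at most $2^d$ in $V_M$, and the spaces $V_m$ are nested. So \eqref{eq:mono} gives, for every $m$,
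\[
D_t(U)\ge D_t(V_M)-2^d\ge D_t(V_m)-(m-M)_+-2^d .
\]
Together with \eqref{eq:demand}, this shows that $D_t(U)$ is at least the integrand in \eqref{eq:main}. If $U=\{0\}$ we are done, so assume that $s=\dim U\ge1$.

\emph{Step 2: $D_t(U)$ is a derivative.} Let $X:\mathbb R^s\to L^2(\mu)$ be an isometry onto $U$, and put
\[
\Gamma(t)=X^*G_tX,\qquad F(t)=-\tfrac12\log\det\Gamma(t)\ge0 .
\]
We have $g_\nu'=-2g_\nu(1-g_\nu)$, and the $g_\nu''$ are uniformly bounded. Hence $G_t'=-2G_t(I-G_t)$ in operator norm. Also $Q_{U,t}=G_t^{1/2}X\Gamma(t)^{-1}X^*G_t^{1/2}$. Therefore
\[
F'(t)=\tr\big(\Gamma(t)^{-1}X^*G_t(I-G_t)X\big)=D_t(U),
\]
and so $\int_0^\tau D_t(U)\,dt\le F(\tau)$.

\emph{Step 3: the number of pieces limits $F(\tau)$.} Reorder $\phi_1,\dots,\phi_M$ so that $R_j=R(\phi_j)$ is nondecreasing. This changes neither $U$ nor $S_M$. Let $U_j=\spn\{\phi_1,\dots,\phi_j\}\cap Z^\perp$. For $v\in U_j$, let $q$ be the orthogonal projection of $v$ onto $\spn\{\Psi_\nu:b(\nu)\le\tau\}$. Then $q\perp Z$, the degree of $q$ is at most $\tau/\lambda_0$, and $R(v)\le MR_j$. By Lemma~\ref{lem:pieces},
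\[
\|v\|\le\|q\|+\|v-q\|\le C\tau^5M^2R_j^2\|v-q\| .
\]
Since $g_\nu(\tau)\ge\frac12$ when $b(\nu)>\tau$, it follows that
\begin{equation}\label{eq:ray}
\langle G_\tau v,v\rangle\ge\tfrac12\|v-q\|^2\ge\big(C\tau^5M^2R_j^2\big)^{-2}\|v\|^2\qquad(v\in U_j).
\end{equation}
The dimension of $U_j$ rises by at most one at each step. Choose $j_1<\dots<j_s$ with $\dim U_{j_i}=i$. By \eqref{eq:ray} and the Courant--Fischer theorem, the $i$-th largest eigenvalue of $\Gamma(\tau)$ is at least $(C\tau^5M^2R_{j_i}^2)^{-2}$. The indices $j_i$ are distinct, so
\[
F(\tau)\le\sum_{i=1}^s\log\big(C\tau^5M^2R_{j_i}^2\big)\le2S_M+CM\log(2M\tau).\qedhere
\]
\end{proof}

The matching construction uses the newest $M$ blocks at stage $M$. It retires the oldest blocks as fast as the allowance of spare blocks permits.

\begin{proposition}\label{prop:window}
Let $r:\mathbb N\to\mathbb N_0$ be nondecreasing and unbounded. Put
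\[
M_k=\min\{M:r(M)\ge k\},\qquad p_k=b_{M_k}+3\log(M_k+k+1).
\]
There is a sequence of blocks with $E(V_{M+r(M)})\le(1+C/M)E_M$ for all $M$. It can be chosen so that any one of the following holds for all $k$:
\begin{enumerate}
\item[(a)] $\phi_k$ has complexity at most $Cp_k$;
\item[(b)] $\phi_k$ has complexity at most $(k+1)^Cp_k$ and depth at most $Cp_k/\log(k+1)$;
\item[(c)] $\log R(\phi_k)\le p_k/2+C\log(k+1)$.
\end{enumerate}
The constants do not depend on $r$.
\end{proposition}

\begin{proof}
Consider the windows $W_0=\emptyset$ and $W_M=\{r(M)+1,\dots,r(M)+M\}$. We label positions by multi-indices, inductively, so that $W_M$ carries each element of $\Lambda_M$ exactly once. The set $W_M\setminus W_{M-1}$ lies to the right of all earlier windows, so it is still unlabelled. It has one more element than $W_{M-1}\setminus W_M$. Give it the labels of the latter set together with $\nu^{(M)}$. A position $k$ labelled at stage $M$ satisfies $k\ge M$, so its label $\nu$ has $|\nu|\le k-1$.

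If $k$ has label $\nu$, take $\phi_k$ from Lemma~\ref{lem:block} with $p=p_k$. For the three cases use, respectively, part (a) of the lemma with $\ell=1$, part (a) with $\ell=\lceil\log(k+1)\rceil$, and part (b). Put $\phi_k=0$ if $k$ lies in no window.

If $k\in W_M$, then $r(M)<k$, so $M<M_k$ and $e^{-p_k}\le M^{-3}e^{-b_M}$. Hence \eqref{eq:upper} applies to $V_{M+r(M)}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(i)] Let $d\ge2$ and $A>1$. If a sequence of blocks satisfies $\Delta(V_m)\le AE_m$ for all large $m$, then
\[
S_M\ge cM^{1+1/(d-1)}\quad\text{for all large }M.
\]
Conversely, there is a sequence with $E(V_m)\le AE_m$ for all large $m$ whose first $M$ blocks have total complexity $O(M^{1+1/(d-1)})$.
\item[(ii)] If $d=1$, no sequence of blocks satisfies $\Delta(V_m)=O(E_m)$.
\item[(iii)] Let $A>0$. If $\Delta(V_m)\le m^AE_m$ for all large $m$, then for all large $M$
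\[
S_M\ge cM(M/\log M)^{1/(d-1)}\quad\text{if }d\ge2,\qquad S_M\ge e^{cM}\quad\text{if }d=1 .
\]
Conversely, $E(V_m)\le m^AE_m$ can be achieved for all large $m$, with total complexity of the first $M$ blocks bounded by the same expressions with $C$ in place of $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $M$ be large and $t\ge b_M$, so that $N(t)\ge M$. Under the error bound in (i) or (ii), take $m=N(t)$ in \eqref{eq:main}. By Proposition~\ref{prop:count}(b), the integrand is at least
\[
M-C(1+t)^{d-1}.
\]
If $d\ge2$, this is at least $M/2$ on $[b_M,\tau]$, where $\tau=cM^{1/(d-1)}$ and $c$ is small. Thus
\begin{equation}\label{eq:conclude}
2S_M\ge\tfrac12M(\tau-b_M)-CM\log(2M\tau).
\end{equation}
Both $b_M$ and $\log(2M\tau)$ are $o(\tau)$, so $S_M\ge M\tau/5$ for large $M$. This proves the lower bound in (i). If $d=1$, fix one large $M$. Then \eqref{eq:conclude} holds for every $\tau\ge b_M$, which is impossible because $S_M$ is finite. This proves (ii).

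For (iii), take $m=N(t+dA\log t)$. Then $m^{2A}\le Ct^{2dA}$. By Proposition~\ref{prop:count}(a) and (b),
\[
m-N(t)\le Ct^{d-1}\log t,\qquad e^{2t}\Delta(V_m)^2\le Ct^{d-1}.
\]
The integrand is therefore at least $M-Ct^{d-1}\log t$. So \eqref{eq:conclude} holds with $\tau=c(M/\log M)^{1/(d-1)}$ if $d\ge2$, and with $\tau=e^{cM}$ if $d=1$. Again $S_M\ge M\tau/5$ for large $M$.

\emph{Upper bounds.} Take the sequence of Proposition~\ref{prop:window}(a), with $r$ chosen below. Given a large $m$, let $M$ be the largest integer with $M+r(M)\le m$. Then $m-M\le r(M+1)$, and Proposition~\ref{prop:count}(d) gives
\begin{equation}\label{eq:absorb}
E(V_m)\le(1+C/M)\exp\big(Cr(M+1)M^{1/d-1}\big)E_m,
\end{equation}
with $C$ independent of $r$.

For (i), let $r(M)=\lfloor aM^{1-1/d}\rfloor$. If $a>0$ is small, the factor multiplying $E_m$ in \eqref{eq:absorb} is eventually below $A$. Here $M_k=O(k^{d/(d-1)})$, so $p_k=O(k^{1/(d-1)})$.

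For (iii), let $r(M)=\lfloor aM^{1-1/d}\log M\rfloor$. If $a>0$ is small, the factor is eventually below $m^A$. For $d\ge2$ we have $M_k=O((k/\log k)^{d/(d-1)})$, so $p_k=O((k/\log k)^{1/(d-1)})$. For $d=1$ we have $p_k=O(e^{k/a})$. In each case, summing over $k\le M$ gives the stated complexity.
\end{proof}

Part (iii) also constrains approximation in the uniform norm. By Proposition~\ref{prop:count}(e), its hypothesis holds for any growing network that matches the worst-case uniform error of $u_{\Lambda_M}$ up to a power of $M$.

\begin{remark}
A network that is too small fails at almost every stage. Precisely, if $d\ge2$ and $S_M=o(M^{1+1/(d-1)})$, then $\mathcal G=\{m:\Delta(V_m)\le AE_m\}$ has density zero for each $A$. To see this, let $Y$ be the union of the intervals $[b_m-1,b_m)$ over $m\in\mathcal G$, and let $\tau=cM^{1/(d-1)}$ with $c$ small. On such an interval $N(t)<m\le N(t+1)$. By Proposition~\ref{prop:count}(a) and (b), the integrand of \eqref{eq:main} is then at least $M/2$ on $Y\cap[b_M,\tau]$. Hence $Y\cap[0,\tau]$ has measure $o(\tau)$. Each point of $[0,\tau]$ lies in $O(\tau^{d-1})$ of the intervals, so $\mathcal G$ has $o(\tau^d)$ elements up to $N(\tau)$. This suffices, since the ratio of the values of $N(\tau)$ at consecutive $M$ tends to one.
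\end{remark}

\begin{remark}
The lower bounds allow all output weights to be refitted at each stage. In Proposition~\ref{prop:window}, refitting can be avoided in case (c), and in all three cases for the Chebyshev measure. In these cases the coefficient attached to a label does not depend on $M$. Subtract from each block the preceding block with the same label, if there is one, and give the difference that coefficient as its permanent output weight. The sum of the first $M+r(M)$ terms telescopes to the approximation used above. The spaces $V_m$ are unchanged, and (a)--(c) persist because $p_k$ is increasing.
\end{remark}

Finally, we allow more spare blocks. This also covers methods that discard or retrain blocks: list every block ever built in order of creation, and count the superseded ones as spare.

\begin{theorem}\label{thm:spare}
Let Assumption~\ref{as} hold. Let $a>0$, $1-1/d<\beta\le1$ and $r(M)=\lfloor aM^\beta\rfloor$, and put
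\[
\gamma=\frac{d\beta}{2(d\beta+1)}\,|\mathcal P|^{-1/d}a^{-1/(d\beta)},\qquad
\eta=\begin{cases}1,&\beta<1,\\ 1-\big(a/(1+a)\big)^{1/d},&\beta=1.\end{cases}
\]
If a sequence of blocks satisfies $\Delta(V_{M+r(M)})=O(E_M)$, then
\[
S_M\ge(\eta\gamma-o(1))M^{1+1/(d\beta)} .
\]
Conversely, $E(V_{M+r(M)})\le(1+C/M)E_M$ is achieved by a sequence whose first $M$ blocks have total complexity $O(M^{1+1/(d\beta)})$, and by a sequence with $S_M\le(\gamma+o(1))M^{1+1/(d\beta)}$.
\end{theorem}

\begin{proof}
Take $m=N(t)+r(N(t))$ in \eqref{eq:main}. By Proposition~\ref{prop:count}(b), the integrand is at least
\[
\min\{N(t),\,M-r(N(t))\}-C(1+t)^{d-1}.
\]
Let $\tau=|\mathcal P|^{-1/d}(M/a)^{1/(d\beta)}$, put $t=s\tau$ with $s\in(0,1)$ fixed, and let $M\to\infty$. Then $r(N(t))/M\to s^{d\beta}$, and $(1+t)^{d-1}/M\to0$ because $d\beta>d-1$. The ratio $N(t)/M$ tends to infinity if $\beta<1$, and to $s^d/a$ if $\beta=1$. By Fatou's lemma, $\liminf 2S_M/(M\tau)$ is at least
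\[
\int_0^1(1-s^{d\beta})\,ds=\frac{d\beta}{d\beta+1}
\qquad\text{or}\qquad
\int_0^1\min\Big\{\frac{s^d}{a},\,1-s^d\Big\}ds=\frac{d\,\eta}{d+1},
\]
respectively. This is the lower bound.

In Proposition~\ref{prop:window} we have $M_k=\lceil(k/a)^{1/\beta}\rceil$, so $p_k\sim|\mathcal P|^{-1/d}(k/a)^{1/(d\beta)}$. Hence $\sum_{k\le M}p_k\sim2\gamma M^{1+1/(d\beta)}$, and cases (a) and (c) give the upper bounds.
\end{proof}

For $\beta<1$, this identifies the optimal $S_M$ together with its leading constant. The case $\beta=1$, $a=\epsilon$ corresponds to the slack $1+\epsilon$ in the exponent of the error estimate of \cite{TWZ}. With that slack, growth costs only a constant factor, which has order $\epsilon^{-1/d}$ as $\epsilon\to0$.

\begin{corollary}\label{cor:depth}
Let Assumption~\ref{as} hold. Suppose that for each $M$ the functions $\phi_1,\dots,\phi_M$ are computed by one network of complexity $M^{O(1)}$, with arbitrary sharing of neurons. Under the error requirement of Theorem~\ref{thm:main}(i), the optimal depth has order $M^{1/(d-1)}/\log M$. Under that of Theorem~\ref{thm:spare}, it has order $M^{1/(d\beta)}/\log M$. Under that of Theorem~\ref{thm:main}(iii), the depth is $\Omega(M^{1/(d-1)}(\log M)^{-d/(d-1)})$ if $d\ge2$, and no such networks exist if $d=1$.
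\end{corollary}

\begin{proof}
By \eqref{eq:R}, a network with $n$ ReLU units and depth $L$ that computes $\phi_1,\dots,\phi_M$ has $S_M\le M\min\{n,L\log(1+n)\}$. This gives the lower bounds. For the upper bounds, use case (b) of Proposition~\ref{prop:window} in the two preceding proofs.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{as}, the block architecture of \cite{DW} matches the quasi-optimal $M$-term error with complexity of order $M^{1+1/d}$, and no choice of blocks does better. Matching it at every stage of growth replaces $d$ by $d-1$ in the optimal complexity and depth, and is impossible in one variable. This separates ReLU features from the polynomials they emulate, whose optimal spaces are nested at no cost. Our complexity bounds concern disjoint blocks, whereas the depth bounds and the univariate obstruction also hold with shared neurons. We have not determined the leading constants for the number of neurons, nor the exact constant for $S_M$ when a fixed proportion of the blocks is spare.

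\begin{thebibliography}{99}
\bibitem{ABDM} B.~Adcock, S.~Brugiapaglia, N.~Dexter and S.~Moraga. Deep neural networks are effective at learning high-dimensional Hilbert-valued functions from limited data. In \emph{Mathematical and Scientific Machine Learning}, 2021.
\bibitem{AD} M.~Ainsworth and J.~Dong. Galerkin neural networks: a framework for approximating variational equations with error control. \emph{SIAM J. Sci. Comput.} 43, 2021.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.
\bibitem{CD} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{DW} J.~Daws and C.~Webster. Analysis of deep neural networks with quasi-optimal polynomial approximation rates. arXiv preprint, December 2019.
\bibitem{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.
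\bibitem{FL} S.~Fahlman and C.~Lebiere. The cascade-correlation learning architecture. In \emph{Advances in Neural Information Processing Systems} 2, 1990.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{HBDS} C.~Hertrich, A.~Basu, M.~Di~Summa and M.~Skutella. Towards lower bounds on the depth of ReLU neural networks. \emph{SIAM J. Discrete Math.} 37, 2023. arXiv:2105.14835.
\bibitem{LSW} Y.~Lai, D.~Sun and Y.~Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.
\bibitem{OSZ} J.~Opschoor, Ch.~Schwab and J.~Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.} 55, 2022.
\bibitem{SS} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{International Conference on Machine Learning}, 2017.
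\bibitem{SZ} Ch.~Schwab and J.~Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. \emph{Anal. Appl.} 17, 2019.
\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.
\bibitem{TWZ} H.~Tran, C.~Webster and G.~Zhang. Analysis of quasi-optimal polynomial approximations for parameterized PDEs with deterministic and stochastic coefficients. \emph{Numer. Math.} 137, 2017. arXiv:1508.01821.
\bibitem{Wal} J.~Walther. A unified algorithm for elementary functions. In \emph{AFIPS Spring Joint Computer Conference}, 1971.
\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

\begin{proof}
Assumption~\ref{as} gives $\lambda_0|\nu|\le b(\nu)\le\lambda_1|\nu|$. Split $\mathbb N_0^d$ into lines parallel to $\mathbf e_1$. At most $C(1+t)^{d-1}$ of them meet $\{b\le t+1\}$, and each contains at most $1+1/\lambda_0$ indices with $t\le b\le t+1$. At least $c(1+t)^{d-1}$ of them start at an index with $b\le t$, and each of these contains an index with $t<b\le t+\lambda_1$. Therefore
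\begin{equation}\label{eq:shell}
\#\{t\le b\le t+1\}\le C(1+t)^{d-1},\qquad\#\{t<b\le t+\lambda_1\}\ge c(1+t)^{d-1}.
\end{equation}
Together with $N(b_M-1)<M\le N(b_M)$, this proves (a). In particular, $1+b_M$ is comparable to $M^{1/d}$.

Grouping the indices by the integer part of $|t-b(\nu)|$ bounds the sum in (b) by $C\sum_{j\ge0}e^{-2j}(1+t+j)^{d-1}\le C(1+t)^{d-1}$.

The upper bound in (c) follows from (b) with $t=b_M$. The lower bound follows from the second inequality in \eqref{eq:shell} with the same $t$, since the indices counted there lie outside $\Lambda_M$.

By (c), for $k>M$,
\[
E_{k-1}^2/E_k^2=1+e^{-2b_k}/E_k^2\le1+CM^{1/d-1}.
\]
Multiplying over $M<k\le m$ gives (d).

For a univariate polynomial $q$ of degree $n$, expansion in Legendre polynomials gives $\|q\|_\infty\le(n+1)(\frac12\int_{-1}^1q^2)^{1/2}\le C(n+1)\|q\|_{L^2(\mu_i)}$. This proves the first part of (e). By \eqref{eq:shell} and (c), it follows that
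\[
\|u-u_{\Lambda_M}\|_\infty\le C\sum_{k>M}(1+b_k)^de^{-b_k}\le C(1+b_M)^{2d-1}e^{-b_M}\le CM^2E_M .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

We use two published results.
\begin{enumerate}
\item[(Y)] \cite[proof of Proposition~2]{Yar} If $\psi(x)=1-|2x-1|$, then $x-\sum_{j=1}^J4^{-j}\psi^{\circ j}(x)$ is within $4^{-J-1}$ of $x^2$ on $[0,1]$.
\item[(H)] \cite[Theorem~1.9]{HBDS} A continuous piecewise affine function $\mathbb R^n\to\mathbb R$ with $P$ affine pieces is computed by a ReLU network of depth $\lceil\log_2(n+1)\rceil+1$ and width $O(P^{2n^2+3n+1})$.
\end{enumerate}

\begin{proof}
(a) Put
\[
\delta=\frac{e^{-p}}{6|\nu|+d},\qquad h=\log\frac{2e}{\delta},\qquad J=\lceil\log_2(h/\delta)\rceil .
\]
Then $J\le Cp$ and $2^{-J}\le2^{-J}h\le\delta<1$. We use the fold $f(x_1,x_2)=(x_1,|x_2|)$ and the matrices
\[
H(\alpha)=\begin{pmatrix}\cosh\alpha&\sinh\alpha\\ \sinh\alpha&\cosh\alpha\end{pmatrix},\qquad
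\mathrm{Rot}(\alpha)=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}.
\]

\emph{Step 1: approximating $w=\sqrt{1-y^2}$.} For $|y|<1$, write $(1,y)=w(\cosh s_0,\sinh s_0)$. Apply the maps $x\mapsto H(-2^{-j}h)f(x)$ for $j=1,\dots,J$. After step $j$ the vector is $w(\cosh s_j,\sinh s_j)$, where $s_j=|s_{j-1}|-2^{-j}h$. Let $\tilde w=w\cosh s_J$ be the final first coordinate.

If $|s_0|\le h$, then $|s_j|\le2^{-j}h$ by induction, and $0\le\tilde w-w\le s_J^2\le\delta$. If $|s_0|>h$, then $s_J=|s_0|-h+2^{-J}h>0$. Since $we^{|s_0|}=1+|y|$, in this case $w\le\tilde w\le2e^{1-h}=\delta$. Thus $0\le\tilde w-w\le\delta$, and by continuity this holds on all of $[-1,1]$.

\emph{Step 2: approximating $\cos(k\arccos y)$ for an integer $k\ge0$.} Write $x^0=(y,\tilde w)=\varrho(\cos\theta_0,\sin\theta_0)$ with $\theta_0\in[0,\pi]$. By Step 1, $\varrho\ge1$ and $|\theta_0-\arccos y|\le\arcsin\delta\le2\delta$. With $\alpha_j=2^{-j}\pi$, compute $x^j=\mathrm{Rot}(-\alpha_j)f(x^{j-1})$ for $j=1,\dots,J$. Then
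\[
x^j=\varrho(\cos\theta_j,\sin\theta_j),\qquad\theta_j=|\theta_{j-1}|-\alpha_j,\qquad|\theta_j|\le\alpha_j .
\]
We now undo the folds with all angles multiplied by $k$. For $a\ge0$ let $\clip(\zeta,a)=\max(-a,\min(\zeta,a))$, and put
\[
\chi(\xi,\zeta)=\clip(\zeta,k\xi_+)-\clip\big(\zeta,k(-\xi)_+\big).
\]
This function is computed by a network of bounded complexity. It equals $\operatorname{sign}(\xi)\zeta$ when $|\zeta|\le k|\xi|$. It is $1$-Lipschitz in $\zeta$, because for fixed $\xi$ one of its two terms vanishes identically.

Let $z^j=(\cos k\theta_j,\sin k\theta_j)$. Then $\mathrm{Rot}(k\alpha_j)z^j=(\cos k|\theta_{j-1}|,\sin k|\theta_{j-1}|)$. Since $|\sin k\theta|\le k|\sin\theta|$ and $\varrho\ge1$, we have the exact recursion
\begin{equation}\label{eq:back}
z^{j-1}=\big(\zeta_1,\ \chi(x^{j-1}_2,\zeta_2)\big),\qquad(\zeta_1,\zeta_2)=\mathrm{Rot}(k\alpha_j)z^j .
\end{equation}
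For fixed $x^{j-1}$, the map in \eqref{eq:back} is nonexpansive in the Euclidean norm. The network runs \eqref{eq:back} starting from $(1,0)$ instead of $z^J$, which introduces an error of at most $k\alpha_J\le\pi k\delta$. Its first output is therefore within $\pi k\delta+2k\delta\le6k\delta$ of $\cos(k\arccos y)$.

\emph{Step 3: multiplying.} Apply Step 2 in coordinate $i$ with $k=\nu_i$. Multiply the $d$ results successively using (Y) and the identity $xx'=(|x+x'|/2)^2-(|x-x'|/2)^2$, clipping all factors and partial products to $[-1,1]$. Each multiplication adds an error of at most $\delta$. The total error is at most $(6|\nu|+d)\delta=e^{-p}$.

\emph{Step 4: complexity and depth.} The network consists of $O(d)$ recursions of length $J$. Each acts on two variables and uses a bounded number of units per step. In (Y) these variables are the current iterate and the partial sum. The recursion \eqref{eq:back} also reads the vectors $x^j$.

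Cut all recursions at the indices divisible by $\ell$. Each resulting group of steps is a function of at most four variables, because a group of \eqref{eq:back} can recompute the $x^j$ it needs from the one of smallest index. A group uses $O(\ell)$ ReLU units, so it has at most $2^{O(\ell)}$ affine pieces. By (H), it can be replaced by a network of bounded depth and complexity $2^{O(\ell)}$. There are $O(p/\ell)$ groups, which proves (a).

(b) By Proposition~\ref{prop:count}(e) and Markov's inequality, the second derivatives of $\Psi_\nu$ are bounded by $C(1+|\nu|)^{d+4}$. Divide $\Omega$ into $n^d$ equal cubes, and divide each cube into the $d!$ simplices given by the orderings of its local coordinates. The piecewise affine interpolant $\phi$ of $\Psi_\nu$ satisfies
\[
\|\Psi_\nu-\phi\|_\infty\le C(1+|\nu|)^{d+4}n^{-2},\qquad R(\phi)\le dn .
\]
Take the least $n$ for which the first bound is at most $e^{-p}$. Clipping the coordinates extends $\phi$ to a continuous piecewise affine function on $\mathbb R^d$, which is a ReLU network by (H).
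\end{proof}

\end{document}
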